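\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{\bf Kalman Filtering with Arbitrary Packet Losses: A Covariance Formula for Almost Every Plant and Undecidability for General Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the error covariance of a Kalman filter depends on the pattern of lost packets. For almost every unstable plant we show that, uniformly over all patterns, the logarithm of the covariance norm is given to first order by minimum-cost assignments of the unstable modes to the received packets. The same holds for every observable rational plant that has no eigenvalue on the unit circle and whose unstable eigenvalues are simple and multiplicatively independent. For these plants we obtain a peak-covariance stability condition that applies to every loss process and is necessary and sufficient apart from a boundary case. We also obtain the exact exponential growth rate of their worst-case covariance in the permitted number of consecutive losses. For general rational plants this rate is shown to be uncomputable, and peak-covariance stability is shown to be undecidable for one fixed Markov chain of unbounded burst lengths.
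\end{abstract}

\section{Introduction}

When measurements reach a Kalman filter over a lossy network, the error covariance is a nonlinear function of the whole loss history. Sinopoli et al.~\cite{Sinopoli} showed that independent losses have a critical probability beyond which the mean covariance diverges. This value was computed for non-degenerate plants by Mo and Sinopoli~\cite{MoSinopoli} and in general by Park and Sahai~\cite{ParkSahai}. For two-state Markov losses, Huang and Dey~\cite{HuangDey} introduced peak-covariance stability, and You et al.~\cite{You} found exact mean-square conditions for some classes of plants. Rohr et al.~\cite{Rohr} and Marelli et al.~\cite{Marelli} gave conditions that are exact up to a boundary case. The latter allow any plant, but require a uniform bound on how much the past can raise the probability of a future loss pattern.

A different model places a Markov chain on the lengths of successive loss bursts, with a bound $s$ on these lengths. Xiao et al.~\cite{Xiao} gave a sufficient condition for peak-covariance stability in this model. Wu, Shi, Xie and Johansson~\cite{Wu} improved it to a coordinate-free linear matrix inequality, and pointed to exact conditions for general plants as the difficult question. Jungers et al.~\cite{Jungers} showed that observability under such bounded losses is decidable.

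This model raises two further questions. How fast does the covariance grow with the bound $s$? And what decides stability when the bound is removed and long bursts may follow one another? Both call for two-sided estimates of the covariance along every loss pattern. The closest such result that we know is~\cite[Lemma 6]{MoSinopoli}. It is an upper bound, for non-degenerate plants, in the limit where all gaps between arrivals are large. Our contributions are as follows.
\begin{enumerate}
\item We give a first-order formula for the logarithm of the covariance norm that holds uniformly over all loss patterns (Theorem~\ref{thm:main}). It covers almost every unstable plant, with any number of outputs. It also covers every observable plant with algebraic entries, no eigenvalue on the unit circle, and simple, multiplicatively independent unstable eigenvalues.
\item For these plants we deduce a stability condition for arbitrary loss processes, exact up to a boundary case, and the exact growth rate of the worst-case covariance in $s$ (Corollaries~\ref{cor:any} and~\ref{cor:bounded}). For almost every plant and Markovian burst lengths, the condition is the convergence of an explicit series (Corollary~\ref{cor:markov}).
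\item We prove that no computable formula extends to all rational plants (Theorem~\ref{thm:undec}). With several outputs and Jordan blocks, the growth rate is uncomputable, and peak-covariance stability is undecidable in the model of~\cite{Xiao,Wu} with $s=\infty$.
\end{enumerate}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} proves the formula and its consequences, and Section~\ref{sec:undec} proves undecidability. Section~\ref{sec:comp} contains comparisons and examples.

\textit{Notations}: $\N=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. For a matrix $X$, we write $X^*$ for its conjugate transpose, $\|X\|$ for its spectral norm, and $X_I$ for its principal submatrix on an index set $I$, with $\det X_\emptyset=1$. For $\alpha\in\mathbb{Z}^n$ we put $\lambda^{\alpha}=\prod_i\lambda_i^{\alpha_i}$. The numbers $\lambda_i$ are \emph{multiplicatively independent} if $\lambda^\alpha=1$ only for $\alpha=0$. The letters $c$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the plant, but not on the time or the loss pattern unless this is stated.

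\section{Problem Setup}\label{sec:setup}

\subsection{System Model}
The plant is the real system
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\ge0,
\]
with $y_k\in\mathbb{R}^m$. The vectors $x_0,w_k,v_k$ are independent, zero-mean and Gaussian, with covariances $\Sigma_0>0$, $Q\ge0$ and $R>0$. The following assumption holds throughout.

\begin{assumption}\label{ass}
The pair $(A,C)$ is observable. The matrix $A$ has no eigenvalue on the unit circle and has $n\ge1$ eigenvalues outside it, counted with multiplicity.
\end{assumption}
Order these eigenvalues so that $|\lambda_1|\ge\cdots\ge|\lambda_n|>1$. Put $\ell_i=\log|\lambda_i|$ and $M=\prod_i|\lambda_i|$. Let the columns of $S_u$ be a complex basis of the unstable subspace, and define $A_u$ and $C_u$ by $AS_u=S_uA_u$ and $C_u=CS_u$.

\subsection{Packet-loss Process}
Let $\gamma_k=1$ if $y_k$ is received and $\gamma_k=0$ otherwise. The process $\{\gamma_k\}$ is independent of the plant noises and of $x_0$, and is otherwise arbitrary. We take $\gamma_0=1$, and by convention we count every negative time as an arrival.

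Let $0=t_0<t_1<\cdots$ be the arrival times and $\tau_j=t_j-t_{j-1}-1$ the \emph{burst lengths}. The bursts are \emph{Markovian} if $\{\tau_j\}$ is a stationary irreducible Markov chain on a set $\mathcal S\subseteq\{0,1,2,\ldots\}$, $\mathcal S\ne\{0\}$. Its transition matrix is $\mathbf\Pi=[\pi_{ij}]$ and its stationary distribution is the row vector $\pi$. The case $\mathcal S=\{0,\ldots,s\}$ is the model of~\cite{Xiao,Wu}.

At time $k$, number the arrivals before $k$ by $j=1,2,\ldots$, starting from the most recent. The \emph{age} $a_j$ is $k$ minus the time of arrival $j$. The \emph{gaps} are $g_1=a_1$ and $g_j=a_j-a_{j-1}$. The possible age sequences are exactly the increasing sequences in $\N$ that are eventually consecutive.

\subsection{Kalman Filtering with Packet Losses}
The prediction error covariance satisfies $P_0=\Sigma_0$ and~\cite{Sinopoli}
\begin{equation}\label{eq:ric}
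P_{k+1}=AP_kA^*+Q-\gamma_kAP_kC^*(CP_kC^*+R)^{-1}CP_kA^*.
\end{equation}
We will compare it with the Gramian of the ages at time $k$,
\begin{equation}\label{eq:G}
G=\sum_{j\ge1}(C_uA_u^{-a_j})^*(C_uA_u^{-a_j}),
\end{equation}
which is positive definite by observability.

\subsection{Problems of Interest}
Let $\beta_j$ be the arrival time that ends the $j$th nonempty burst. Whenever these times are used, they are assumed to be finite.

\begin{definition}[\cite{HuangDey}]
The filter is peak-covariance stable if $\sup_j\E\|P_{\beta_j}\|<\infty$.
\end{definition}
The first problem is to characterize this property. The second is to find the growth in $s$ of
\[
W(s)=\sup\{\|P_k\|:\ k\ge0,\ \text{at most $s$ consecutive packets are lost}\}.
\]

\section{Main Result}\label{sec:main}

In this section, except in Lemma~\ref{lem:gram}, the unstable eigenvalues are simple. We take eigenvectors as the columns of $S_u$, so that $A_u=\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$ and $C_u=[h_1,\ldots,h_n]$ with every $h_i\neq0$.

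For a set $J\subseteq\N$ of arrivals and a set $I\subseteq[n]$ of modes, let $O(J,I)$ be the matrix with blocks $h_i\lambda_i^{-a_j}$, where $j\in J$ indexes block rows and $i\in I$ indexes columns. We say that $J$ \emph{resolves} $I$ if these columns are linearly independent. The empty set of modes is always resolved.

For an integer $b\ge0$, cut $\N$ between $j-1$ and $j$ whenever $g_j>b$. The pieces are the \emph{$b$-runs}, and a \emph{run} is a $b$-run for some $b$. The $0$-runs are the single arrivals.

\begin{definition}
A map $\sigma:I\to\N$ is \emph{feasible} if every run $J$ resolves $\sigma^{-1}(J)$. For the ages at time $k$, put
\[
V(I)=\min_{\sigma\ \mathrm{feasible}}\ \sum_{i\in I}\ell_i\,a_{\sigma(i)},\qquad
\Phi_k=V([n])-\min_{i\in[n]}V([n]\setminus\{i\}).
\]
\end{definition}
Thus every mode is assigned to a received packet and pays its growth rate times the age of that packet. The quantity $\Phi_k$ is the largest saving obtained by removing one mode.

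A simpler version tests only single arrivals. For $g\in[0,\infty)^n$, let $V_g^\circ(I)$ be the minimum of $\sum_{i\in I}\ell_i(g_1+\cdots+g_{\sigma(i)})$ over the maps $\sigma:I\to[n]$ for which each family $(h_i)_{\sigma(i)=j}$ is linearly independent. Put
\[
\varphi(g)=V^\circ_g([n])-\min_{i\in[n]}V^\circ_g([n]\setminus\{i\}).
\]
The function $\varphi$ is continuous, piecewise linear and positively homogeneous. Each $V_g^\circ(I)$ is the value of a weighted matroid intersection problem. The use of such problems to find the degree of a generic determinant is classical~\cite{Murota}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let the unstable eigenvalues be simple.
\begin{enumerate}
\item[(a)] Fix $C$, the stable part of $A$ and the unstable eigenvectors. Vary the unstable eigenvalues, keeping real ones real and conjugate pairs conjugate. For Lebesgue-almost every choice there is $c$ such that, for every loss pattern and every $k$,
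\[
\Phi_k=\varphi(g_1,\ldots,g_n)\qquad\text{and}\qquad\big|\log\|P_k\|-2\Phi_k\big|\le c\log(2+\Phi_k).
\]
\item[(b)] Let $A$ and $C$ have algebraic entries, and let $\lambda_1,\ldots,\lambda_n$ be multiplicatively independent. For every $\varepsilon>0$ there is $c_\varepsilon$ such that, for every loss pattern and every $k$,
\begin{equation}\label{eq:law}
\big|\log\|P_k\|-2\Phi_k\big|\le\varepsilon\Phi_k+c_\varepsilon.
\end{equation}
Moreover, there is $L\in\N$ such that $\Phi_k=\varphi(g_1,\ldots,g_n)$ whenever $g_2,\ldots,g_n\ge L$.
\end{enumerate}
\end{theorem}

Almost every pair $(A,C)$ is observable and has simple eigenvalues off the unit circle. Near such a pair, the eigenvalues and normalized eigenvectors are smooth coordinates for $A$. By Fubini's theorem, part (a) therefore applies to almost every $(A,C)$ with $A$ unstable. The conclusion of (a) implies that of (b), with $L=1$.

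The proof rests on five lemmas. The first is essentially~\cite[Lemma 3]{MoSinopoli}. We include a proof that allows stable modes and Jordan blocks.

\begin{lemma}\label{lem:gram}
Under Assumption~\ref{ass} alone, $c^{-1}\|G^{-1}\|\le\|P_k\|\le c\|G^{-1}\|$.
\end{lemma}
{\it Proof.}
Let $O$ be the stack of the matrices $C_uA_u^{-a_j}$ with $a_j\le k$, followed by $A_u^{-k}$. The negative times contribute $(A_u^{-k})^*G_0A_u^{-k}$ to~\eqref{eq:G}, for a fixed $G_0>0$. Hence $c^{-1}G\le O^*O\le cG$.

The recursion~\eqref{eq:ric} is monotone in $P_k$, $Q$ and $R$. Replacing $(\Sigma_0,Q,R)$ by $(\delta S_uS_u^*,0,\delta\,\mathrm{Id})$ with $\delta>0$ small gives $P_k\ge\delta S_u(O^*O)^{-1}S_u^*$. This is the lower bound.

For the upper bound, let $\xi_t$ and $w_t^u$ be the unstable coordinates of $x_t$ and $w_t$. For $0\le t\le k$,
\[
\xi_t=A_u^{t-k}\xi_k-\sum_{l=t}^{k-1}A_u^{t-l-1}w_l^u.
\]
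So the received measurements, followed by a zero vector, can be written as $O\xi_k+e$. The last block of $e$ is $-\xi_0-\sum_{l<k}A_u^{-l-1}w_l^u$. The other blocks consist of $v_t$, the stable part of $Cx_t$, and $-C_u$ times the sum above. Thus $e$ is obtained from $(x_0,w,v)$ by restricting convolutions with exponentially decaying kernels, and $\mathrm{Cov}(e)\le c\,\mathrm{Id}$. The least-squares estimate of $\xi_k$ then has error covariance at most $c(O^*O)^{-1}$. The stable part of $x_k$ has bounded covariance. Optimality of the Kalman filter gives $\|P_k\|\le c(1+\|G^{-1}\|)$, and the term $1$ can be absorbed because $\|G\|\le c$.
\done

\begin{lemma}\label{lem:split}
If a finite set $K\subset\N$ resolves $I$, there is $\sigma:I\to K$ such that $J\cap K$ resolves $\sigma^{-1}(J)$ for every run $J$. In particular, $V(I)<\infty$.
\end{lemma}
{\it Proof.}
For large $b$, one $b$-run contains $K$. Give it all the modes of $I$. Suppose that the modes have been distributed among the $b$-runs $J$ so that $J\cap K$ resolves its share $I_J$. Take a nonzero $|I_J|\times|I_J|$ minor of $O(J\cap K,I_J)$ and expand it, by Laplace's rule, along the $(b-1)$-runs inside $J$. A nonzero term distributes $I_J$ among these runs with the same property. At $b=0$ we obtain $\sigma$. Since $G>0$, some finite $K$ resolves $[n]$, and the last claim follows.
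\done

We next group the arrivals into \emph{blocks}. These are consecutive finite intervals $K_1,\ldots,K_p$ of $\N$, with $p\le n$ and $1\in K_1$. Let $T_q$ be the smallest age in $K_q$. Then $O(K_q,[n])=B_qA_u^{-T_q}$, where $B_q$ depends only on the gaps inside $K_q$.

A partition $(I_1,\ldots,I_p)$ of $I$, with empty parts allowed, is \emph{admissible} if $K_q$ resolves $I_q$ for each $q$. Its \emph{exponent} is the vector $\alpha$ with $\alpha_i=T_q$ for $i\in I_q$ and $\alpha_i=0$ for $i\notin I$. Its \emph{cost} is $\sum_i\ell_i\alpha_i=-\log|\lambda^{-\alpha}|$. Let $U(I)$ be the least cost of an admissible partition.

By Laplace expansion along the blocks, every $|I|\times|I|$ minor of $O(\bigcup_qK_q,I)$ is zero or has the form
\begin{equation}\label{eq:sum}
\Delta=\sum_{l=0}^{r}b_l\,\lambda^{-\alpha^{(l)}},\qquad r<n!.
\end{equation}
Here the $\alpha^{(l)}$ are the exponents of distinct admissible partitions, and the $b_l$ are nonzero signed products of minors of the $B_q$.

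Conversely, take an admissible partition with exponent $\alpha^{(0)}$, and choose $|I_q|$ independent rows of each $O(K_q,I_q)$. We call the resulting minor \emph{the minor of the partition}. It is a sum~\eqref{eq:sum} in which $\alpha^{(0)}$ occurs. All partitions in this sum have the same part sizes, so for $l\ge1$
\begin{equation}\label{eq:sep}
\|\alpha^{(l)}\|_\infty=\|\alpha^{(0)}\|_\infty,\qquad
\|\alpha^{(l)}-\alpha^{(0)}\|_\infty\ge\min_q\,(T_{q+1}-T_q).
\end{equation}
For an optimal partition, $\|\alpha^{(0)}\|_\infty\le U(I)/\ell_n$. The Cauchy--Binet formula gives $\det G_I\ge|\Delta|^2$.

\begin{lemma}\label{lem:block}
Suppose that each block is a run or resolves $[n]$, and that $p=n$ or $K_p$ resolves $[n]$. Then $U(I)\le V(I)$ and $\det G_I\le ce^{-2U(I)}$, where $c$ depends only on the plant and on $B_1,\ldots,B_p$.
\end{lemma}
{\it Proof.}
Let $T_{p+1}$ be the first age after $K_p$, and add a formal block $B_{p+1}=\mathrm{Id}$, which accepts any set $I_{p+1}$ of modes. This does not change $U(I)$. Indeed, if $K_p$ resolves $[n]$, we can merge $I_{p+1}$ into $I_p$. If $p=n$, at least $|I_{p+1}|$ of the other parts are empty, and we can move the modes of $I_{p+1}$ into them, one each, since $h_i\ne0$. Neither move raises the cost.

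A feasible $\sigma$ gives an admissible partition with $I_q=\sigma^{-1}(K_q)$ and the remaining modes in $I_{p+1}$. Its cost is at most that of $\sigma$, so $U(I)\le V(I)$.

Since $A_u$ is diagonal, summing geometric series shows that the arrivals after $K_p$ contribute at most $c(A_u^{-T_{p+1}})^*A_u^{-T_{p+1}}$ to $G$. Hence $G\le cO^*O$, where $O$ is the stack of the $B_qA_u^{-T_q}$ for $q\le p+1$. By Laplace expansion, every maximal minor of $O$ on the columns $I$ has modulus at most $ce^{-U(I)}$. The Cauchy--Binet formula completes the proof.
\done

It remains to rule out cancellation in~\eqref{eq:sum}. Several terms can have the same modulus, for instance because of conjugate eigenvalues, so a dominant term need not exist.

For case (a) we use the Tur\'an--Nazarov inequality~\cite{Nazarov}. If $f(t)=\sum_{l=0}^rb_le^{\zeta_lt}$ with complex $b_l,\zeta_l$, and $Y$ is a subset of positive measure of a real interval $X$, then
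\[
\sup_X|f|\le e^{|X|\max_l|\mathrm{Re}\,\zeta_l|}\,\big(c_0|X|/|Y|\big)^r\sup_Y|f|
\]
for an absolute constant $c_0\ge1$.

\begin{lemma}\label{lem:metric}
Let $\mathcal B$ be a finite set of nonzero complex numbers. For almost every $\lambda$, in the sense of Theorem~\ref{thm:main}(a), there are $c,\kappa$ with the following property. For all $T\in\N$, every sum~\eqref{eq:sum} with $b_l\in\mathcal B$ and distinct $\alpha^{(l)}\in\{0,\ldots,T\}^n$ satisfies $|\Delta|\ge cT^{-\kappa}|\lambda^{-\alpha^{(0)}}|$.
\end{lemma}
{\it Proof.}
Write a real eigenvalue as $\pm e^{u_i}$ and a conjugate pair as $e^{u_i\pm\mathrm{i}u_{i'}}$. It suffices to fix the signs and let $u$ range over a bounded box in $\mathbb{R}^n$. Then $\lambda^{-\alpha}=\pm e^{\omega(\alpha)\cdot u}$, where $\omega:\mathbb{Z}^n\to\mathbb{Z}[\mathrm{i}]^n$ is additive and injective.

The case $r=0$ is trivial, so fix a sum with $r\ge1$ and put $f=\lambda^{\alpha^{(0)}}\Delta$. Choose $z\in\{1,\ldots,n!\}^n$ such that $\zeta_l=\omega(\alpha^{(l)}-\alpha^{(0)})\cdot z$ is nonzero for $1\le l\le r$. This is possible because each equation $\zeta_l=0$ excludes at most a fraction $1/n!$ of the grid. Then $1\le|\zeta_l|\le c_1T$, with $c_1$ depending only on $n$.

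On each line $u+tz$ we have $f(t)=b_0+\sum_{l\ge1}b_l'e^{\zeta_lt}$. Put $\theta=1/(c_1T)$ and let $D$ be the shift $Df(t)=f(t+\theta)$. Then
\[
\prod_{l=1}^r(D-e^{\zeta_l\theta})f=b_0\prod_{l=1}^r(1-e^{\zeta_l\theta}).
\]
Since $\theta\le|\zeta_l\theta|\le1$, the right side has modulus at least $cT^{-r}$, and the operator on the left has bounded coefficients. So $\sup|f|\ge cT^{-r}$ on every interval of length $r\theta$. By the Tur\'an--Nazarov inequality, the set where $|f|<\delta$ occupies a fraction at most $cT\delta^{1/r}$ of such an interval. By Fubini's theorem, for $\delta\le1$ this set has measure at most $cT\delta^{1/n!}$ in the box.

There are at most $cT^{n\cdot n!}$ sums for a given $T$. Take $\delta=T^{-\kappa}$ with $\kappa=n!(n\cdot n!+3)$. The union of the exceptional sets then has measure at most $cT^{-2}$. By the Borel--Cantelli lemma, for almost every $u$ the bound holds for all $T\ge T_0(u)$. Smaller $T$ are covered by the bound for $T_0(u)$.
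\done

For case (b) we use two consequences of the subspace theorem, due to Evertse~\cite{Evertse} and to van der Poorten and Schlickewei; see~\cite[Chapter 6]{EG}. Let $\Gamma\subset\mathbb{C}^*$ be a finitely generated group of algebraic numbers, let $b_1,\ldots,b_r$ be nonzero algebraic numbers, and let $H$ be the absolute multiplicative Weil height. Call $u\in\Gamma^r$ \emph{nondegenerate} if no nonempty subsum of $\sum_lb_lu_l$ vanishes.
\begin{enumerate}
\item[(E1)] The equation $\sum_lb_lu_l=1$ has finitely many nondegenerate solutions.
\item[(E2)] For every $\varepsilon>0$ there is $c>0$ such that $|\sum_lb_lu_l|\ge c\,\max_l|u_l|\prod_lH(u_l)^{-\varepsilon}$ for all nondegenerate $u$.
\end{enumerate}
Statement (E2) is~\cite[Theorem 2]{Evertse} for $S$-units and one archimedean place.

\begin{lemma}\label{lem:alg}
Let the $\lambda_i$ be algebraic and multiplicatively independent, and let $\mathcal B$ be a finite set of nonzero algebraic numbers. There is $L\in\N$, and for every $\varepsilon>0$ there is $c>0$, with the following property. For all $T\in\N$, every sum~\eqref{eq:sum} with $b_l\in\mathcal B$, $\alpha^{(l)}\in\{0,\ldots,T\}^n$ and $\|\alpha^{(l)}-\alpha^{(0)}\|_\infty\ge L$ for $l\ge1$ satisfies $|\Delta|\ge ce^{-\varepsilon T}|\lambda^{-\alpha^{(0)}}|$.
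\end{lemma}
{\it Proof.}
Suppose that the term $0$ and a term $l\geq 1$ lie in a minimal vanishing subsum. Dividing by minus the term $0$ and applying (E1) shows that $\lambda^{\alpha^{(0)}-\alpha^{(l)}}$ lies in a finite set determined by $\lambda$ and $\mathcal B$. By multiplicative independence, so does $\alpha^{(0)}-\alpha^{(l)}$. Choose $L$ large enough to exclude this.

Now delete minimal vanishing subsums from $\Delta$ until none is left. The remaining sum is nondegenerate and still contains the term $0$. Apply (E2), using $H(\lambda^{-\alpha^{(l)}})\le\prod_iH(\lambda_i)^T$.
\done

{\it Proof of Theorem~\ref{thm:main}.}
\emph{Step 1: reduction to determinants.}
The norm of $G^{-1}$ is within a factor $n$ of its largest diagonal entry. By Lemma~\ref{lem:gram} and Cramer's rule,
\begin{equation}\label{eq:cramer}
\Big|\log\|P_k\|-\max_i\log\frac{\det G_{[n]\setminus\{i\}}}{\det G}\Big|\le c.
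\end{equation}
A restriction of a feasible map is feasible. Take an optimal map for $[n]$, let $a$ be the largest age that it uses, and remove a mode of that age. This shows that $\Phi_k\ge\ell_na$. Therefore
\begin{equation}\label{eq:VPhi}
V(I)\le V([n])\le n\ell_1a\le(n\ell_1/\ell_n)\,\Phi_k\qquad\text{for all }I\subseteq[n].
\end{equation}
By~\eqref{eq:cramer} and~\eqref{eq:VPhi}, it suffices to estimate
\[
\mathrm{err}(I)=|\log\det G_I+2V(I)|
\]
for nonempty $I$. We need the bound $c\log(2+V(I))$ in case (a) and $\varepsilon V(I)+c_\varepsilon$ in case (b).

\emph{Step 2: blocks of one arrival.}
Take $K_q=\{q\}$ for $q\le n$. Then $B_q=C_u$ and $U(I)=V_g^\circ(I)$, and the coefficients in~\eqref{eq:sum} lie in a finite set determined by $C_u$. An optimal partition defines a map $\sigma:I\to[n]$.

For any run $J$, the parts lying in $J$ form an admissible partition of $\sigma^{-1}(J)$, whose minor uses only rows from $J$. In case (a), this minor is nonzero by Lemma~\ref{lem:metric}. In case (b), it is nonzero by Lemma~\ref{lem:alg} and~\eqref{eq:sep}, provided that $g_2,\ldots,g_n\ge L$. In either situation $\sigma$ is feasible, and Lemma~\ref{lem:block} gives $V(I)=V_g^\circ(I)$. This proves both assertions that $\Phi_k=\varphi(g_1,\ldots,g_n)$.

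In case (a), apply Lemma~\ref{lem:metric} to the minor of the optimal partition. Together with Lemma~\ref{lem:block}, this gives
\[
c^{-1}(1+V(I))^{-\kappa}e^{-2V(I)}\le\det G_I\le ce^{-2V(I)}.
\]
Part (a) follows.

\emph{Step 3: choice of blocks in case (b).}
Suppose that the required bound fails. Then there are $\varepsilon>0$, a set $I$ and a sequence of age sequences along which
\begin{equation}\label{eq:contra}
\mathrm{err}(I)-\varepsilon V(I)\to\infty.
\end{equation}
After a diagonal extraction, each gap $g_j$ with $j\ge2$ is either eventually constant or tends to infinity. Cut $\N$ at the divergent gaps. If there are at least $n$ cuts, take the first $p=n$ pieces as blocks.

Otherwise there are $p\le n$ pieces, and the last is infinite. We claim that some finite initial part of it, with its limiting gaps, resolves $[n]$. If not, the decreasing kernels of the corresponding matrices $B$ have a common nonzero vector $x$, which can be chosen algebraic. Then $\sum_ih_ix_i\lambda_i^{-t}=0$ for infinitely many $t\in\N$. Some coordinate of this sum has a nonzero coefficient, which contradicts Lemma~\ref{lem:alg}. Take as blocks the first $p-1$ pieces and such an initial part $K_p$.

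In both cases, the following hold far enough along the sequence. The matrices $B_q$ are fixed and algebraic, the hypotheses of Lemma~\ref{lem:block} are met, and $T_{q+1}-T_q\to\infty$ for $q<p$. From now on, constants may depend on the $B_q$. By~\eqref{eq:sep}, Lemma~\ref{lem:alg} applies to the minor of every admissible partition of every subset of $I$. In particular,
\begin{equation}\label{eq:U}
c^{-1}e^{-(2+\varepsilon)U(I)}\le\det G_I\le ce^{-2U(I)},\qquad U(I)\le V(I).
\end{equation}

\emph{Step 4: comparison of $V$ and $U$.}
Take an optimal partition $(I_q)$. Apply Lemma~\ref{lem:split} to each pair $(K_q,I_q)$ and combine the resulting maps into $\sigma:I\to\N$. The gaps inside the blocks are fixed, so $\sigma$ costs at most $U(I)+c$.

We check that $\sigma$ is feasible. A run $J$ that meets at most one block resolves $\sigma^{-1}(J)$ by Lemma~\ref{lem:split}. A run $J$ that meets two blocks spans a divergent gap. Eventually this gap exceeds all gaps inside the blocks, so $J$ contains every block that it meets. The parts $I_q$ of these blocks form an admissible partition of $\sigma^{-1}(J)$, and its minor is nonzero by Step 3. So $J$ again resolves $\sigma^{-1}(J)$.

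Hence $V(I)\le U(I)+c$. With~\eqref{eq:U}, this gives $\mathrm{err}(I)\le\varepsilon V(I)+c$, which contradicts~\eqref{eq:contra}.
\done

The function $\varphi$ usually has a closed form. Let $\bar m=\mathrm{rank}\,C_u$. We say that the outputs are in \emph{general position} if any $\bar m$ of the vectors $h_i$ are independent. This holds for every single-output plant, and for almost every plant with $\bar m=\min(m,n)$. Put $\nu=\lceil n/\bar m\rceil$ and $\mu_j=|\lambda_{(j-1)\bar m+1}|$ for $j\le\nu$. In general position,
\begin{equation}\label{eq:closed}
e^{\varphi(g)}=\mu_1^{g_1}\mu_2^{g_2}\cdots\mu_\nu^{g_\nu}.
\end{equation}
Indeed, the cost of $\sigma$ is $\sum_jg_j\sum_{i:\sigma(i)\ge j}\ell_i$. All the inner sums are minimized at once by filling the arrivals in order, $\bar m$ modes at a time, fastest modes first. The best mode to remove is the first, and removing it lowers the $j$th inner sum by $\log\mu_j$.

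Since Theorem~\ref{thm:main} holds for every pattern, it settles stability without any Markov, mixing or stationarity assumption.

\begin{corollary}\label{cor:any}
Let the plant be covered by Theorem~\ref{thm:main}(a) or (b). For any loss process and any finite random times $k_1,k_2,\ldots$, put
\[
r^*=\sup\{r\ge0:\ \sup\nolimits_j\E\,e^{2r\Phi_{k_j}}<\infty\}.
\]
Then $\sup_j\E\|P_{k_j}\|^r$ is finite for $0<r<r^*$ and infinite for $r>r^*$. In particular, with $k_j=\beta_j$, the filter is peak-covariance stable if $r^*>1$ and is not if $r^*<1$.
\end{corollary}
{\it Proof.}
By~\eqref{eq:law}, $\|P_k\|^r$ lies between constant multiples of $e^{(2-\varepsilon)r\Phi_k}$ and $e^{(2+\varepsilon)r\Phi_k}$. Take expectations and choose $\varepsilon$ small.
\done

\begin{corollary}\label{cor:bounded}
Let the plant be covered by Theorem~\ref{thm:main}(a) or (b). Then $W(s)<\infty$ for every $s$, and
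\[
\lim_{s\to\infty}\frac{\log W(s)}{s}=2\eta,\qquad\eta=\max_{g\in[0,1]^n}\varphi(g).
\]
In general position $\eta=\log(\mu_1\cdots\mu_\nu)$. For a single output $\eta=\log M$.
\end{corollary}
{\it Proof.}
Take ages whose gaps are all at most $s+1$. Put $a_1'=a_1$, and for $j<n$ let $a_{j+1}'$ be the smallest age that is at least $a_j'+L$. Delete all other ages below $a_n'$. This can only decrease $G$. The first $n$ new gaps are at most $s+L$, and all but the first are at least $L$. Lemma~\ref{lem:gram} and Theorem~\ref{thm:main} give
\[
\log W(s)\le(2+\varepsilon)\eta(s+L)+c_\varepsilon.
\]
Conversely, let $g^*$ attain $\eta$. Take $g_j=\max(L,\lfloor sg_j^*\rfloor)$ for $j\le n$ and $g_j=1$ afterwards. For large $s$ this pattern is allowed, and $\Phi_k=\varphi(g)=\eta s+O(1)$. Apply~\eqref{eq:law} and let $\varepsilon\to0$. The special values of $\eta$ follow from~\eqref{eq:closed}.
\done

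\begin{corollary}\label{cor:markov}
Let the plant be covered by Theorem~\ref{thm:main}(a), with outputs in general position. Let the bursts be Markovian, on a finite or infinite set $\mathcal S$. Put $D_j=\mathrm{diag}(\mu_j^{2ri})_{i\in\mathcal S}$, let $\mathbf 1_+$ be the indicator vector of $\mathcal S\setminus\{0\}$, and define
\[
Z(r)=\pi D_\nu\mathbf\Pi D_{\nu-1}\cdots\mathbf\Pi D_1\mathbf 1_+\in(0,\infty].
\]
The filter is peak-covariance stable if $Z(r)<\infty$ for some $r>1$. It is not peak-covariance stable if $Z(r)=\infty$ for some $r<1$.
\end{corollary}
{\it Proof.}
Extend $\{\tau_l\}$ to a stationary chain indexed by $\mathbb{Z}$, and put $f_l=\prod_{i=1}^\nu\mu_i^{2r\tau_{l-i+1}}$. Then $Z(r)=\E[f_0\mathbf 1_{\{\tau_0\ge1\}}]$. Let $\iota_j$ be the index of the $j$th nonempty burst, so that $\beta_j=t_{\iota_j}$. By~\eqref{eq:closed},
\[
e^{2r\Phi_{\beta_j}}\le(\mu_1\cdots\mu_\nu)^{2r}f_{\iota_j},
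\]
with equality for $j\ge\nu$. Summing over the values of $\iota_j$ and using stationarity gives
\[
\E f_{\iota_j}=\E[f_0\mathbf 1_{\{\tau_0\ge1\}}X_j],
\]
where $X_j$ counts the $l\ge1$ for which exactly $j$ of $\tau_{1-l},\ldots,\tau_0$ are nonzero. Thus $X_j-1$ is the length of the string of zeros just before the $j$th most recent nonzero term.

The reversed chain stays at $0$ with probability $\pi_{00}<1$, where $\pi_{00}=0$ if $0\notin\mathcal S$. So the conditional mean of $X_j$ given $\tau_{1-\nu},\ldots,\tau_0$ lies between $1$ and $\nu+1+1/(1-\pi_{00})$. Hence $Z(r)\le\E f_{\iota_j}\le cZ(r)$, with $c$ independent of $j$. Now apply Corollary~\ref{cor:any}.
\done

\section{Undecidability for General Plants}\label{sec:undec}

Some restriction on the plant is unavoidable in Corollaries~\ref{cor:bounded} and~\ref{cor:markov}. To show this, consider the fixed chain of burst lengths on $\mathcal S=\N$ given by
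\begin{equation}\label{eq:chain}
\pi_{ij}=\frac{4^{-\max(j-i,0)}}{i+1/3},\qquad\pi_i\propto(i+1/3)\,4^{-i}.
\end{equation}
Since $\pi_i\pi_{ij}\propto4^{-\max(i,j)}$, the chain is reversible and $\pi$ is stationary.

\begin{theorem}\label{thm:undec}
There is an algorithm that turns any polynomial $F$ with integer coefficients into an integer $N$, a rational $\lambda>1$, and an observable rational pair $(A,C)$ in which $\lambda$ is the only eigenvalue of $A$. With $Q$, $R$ and $\Sigma_0$ equal to identity matrices, the following are equivalent:
\begin{enumerate}
\item[(i)] $F$ has no integer zero;
\item[(ii)] the filter is peak-covariance stable under the Markovian bursts~\eqref{eq:chain};
\item[(iii)] the noise-free outputs at any $N$ distinct times determine the state;
\item[(iv)] $\lim_{s\to\infty}s^{-1}\log W(s)=2N\log\lambda$.
\end{enumerate}
If they fail, the limit in (iv) equals $2(N+1)\log\lambda$. Consequently, for rational plants, (ii) and (iii) are undecidable and the growth rate of $W(s)$ is uncomputable.
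\end{theorem}

Powers of unipotent matrices have been used before to encode Diophantine equations~\cite{Bell}. The constraint here is that all samples come from a single pair $(A,C)$. The next lemma meets it by using the classical duality (apolarity) between forms and evaluation functionals.

\begin{lemma}\label{lem:encode}
Let $N\ge2$, and let $\Psi\in\mathbb{Z}[t_1,\ldots,t_N]$ be symmetric and invariant under adding the same number to all variables. One can construct a rational unipotent matrix $\Theta$ and a rational matrix $C$ with the following property. For distinct integers $a_1,\ldots,a_q$, the stack of the matrices $C\Theta^{-a_j}$ never has full column rank if $q=N-1$, always has it if $q=N+1$, and has it for $q=N$ exactly when $\Psi(a_1,\ldots,a_N)\ne0$.
\end{lemma}
{\it Proof.}
Let $\mathcal P$ be the space of real polynomials $\omega(t)$ of degree at most $N$. Let $\mathsf S$ be the unipotent shift $(\mathsf S\omega)(t)=\omega(t+1)$, and put $\ev_a(\omega)=\omega(a)$. Let $\mathcal H_d$ be the space of homogeneous polynomials of degree $d$ on $\mathcal P$.

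Being symmetric, $\Psi$ is an integer polynomial in the coefficients of $\prod_j(t-t_j)$. Homogenizing with the leading coefficient gives $\widetilde\Psi\in\mathcal H_d$, for some $d\ge1$, such that
\[
\widetilde\Psi\Big(\prod_{j}(t-t_j)\Big)=\Psi(t_1,\ldots,t_N).
\]
By translation invariance, $\widetilde\Psi\circ\mathsf S=\widetilde\Psi$ on the polynomials with $N$ distinct real roots. These form an open set, so the identity holds on all of $\mathcal P$.

Take as state space the linear functionals on $\mathcal H_d$ that vanish at $\widetilde\Psi$:
\[
\mathcal X=\{\Lambda\in\mathcal H_d^{*}:\ \Lambda(\widetilde\Psi)=0\}.
\]
Define $\Theta:\mathcal X\to\mathcal X$ and $C:\mathcal X\to\mathcal H_{d-1}^*$ by
\[
(\Theta\Lambda)(f)=\Lambda(f\circ\mathsf S^{-1}),\qquad(C\Lambda)(f)=\Lambda(\ev_0\cdot f).
\]
The map $\Theta$ preserves $\mathcal X$ because $\widetilde\Psi$ is invariant, and it is unipotent because $\mathsf S$ is. All these spaces and maps are defined over $\mathbb{Q}$, so rational matrices for them can be computed.

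We have $(C\Theta^{-a}\Lambda)(f)=\Lambda(\ev_a\cdot(f\circ\mathsf S^a))$, and $f\mapsto f\circ\mathsf S^a$ is a bijection of $\mathcal H_{d-1}$. Hence the kernel of the stack is $\mathcal X\cap\mathcal Y$, where $\mathcal Y$ is the annihilator of $\sum_j\ev_{a_j}\mathcal H_{d-1}$.

For $q\le N+1$, the forms $\ev_{a_j}$ are independent and can be taken as $q$ of the $N+1$ coordinates on $\mathcal P$. Then $\dim\mathcal Y$ is the number of monomials of degree $d$ in the other $N+1-q$ coordinates.
\begin{itemize}
\item If $q=N+1$, then $\mathcal Y=0$.
\item If $q=N-1$, then $\dim\mathcal Y=d+1\ge2$. Since $\mathcal X$ has codimension at most one, $\mathcal X\cap\mathcal Y\ne0$.
\item If $q=N$, then $\mathcal Y$ is the line spanned by the functional $f\mapsto f\big(\prod_j(t-a_j)\big)$. It lies in $\mathcal X$ exactly when $\Psi(a_1,\ldots,a_N)=0$.\hfill$\square$
\end{itemize}

{\it Proof of Theorem~\ref{thm:undec}.}
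Let $F$ have $N-2\ge1$ variables. Let $\Psi(t_1,\ldots,t_N)$ be the product, over all permutations of $t_1,\ldots,t_N$, of
\[
F(t_3-2t_2+t_1,\ \ldots,\ t_N-2t_{N-1}+t_{N-2}).
\]
This polynomial is symmetric and translation invariant. Take $\Theta$ and $C$ from Lemma~\ref{lem:encode}. Choose a rational $\lambda>1$ with $\lambda^N<2<\lambda^{N+1}$, and put $A=\lambda\Theta$. The pair $(A,C)$ is observable, since $N+1$ samples always determine the state.

\emph{The covariance.} For the ages at time $k$, put $q=N$ if $\Psi(a_1,\ldots,a_N)\ne0$ and $q=N+1$ otherwise. We claim that
\begin{equation}\label{eq:unip}
c^{-1}a_q^{-\kappa}\lambda^{2a_q}\le\|P_k\|\le c\,a_q^{\kappa}\lambda^{2a_q}.
\end{equation}
We use Lemma~\ref{lem:gram} with $S_u=\mathrm{Id}$. The entries of $C\Theta^{-a}$ are fixed rational polynomials in $a$. Let $O$ be the stack of these matrices for $a_1,\ldots,a_q$. Then $\det(O^*O)$ is a nonzero rational number with bounded denominator, and $\|O\|\le ca_q^\kappa$. So the least eigenvalue of $O^*O$ is at least $c^{-1}a_q^{-\kappa}$. Since $G\ge\lambda^{-2a_q}O^*O$, the upper bound follows.

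For the lower bound, take a unit vector $x$ that is annihilated by the first $q-1$ samples. Then
\[
x^*Gx\le\sum_{a\ge a_q}ca^\kappa\lambda^{-2a}\le ca_q^\kappa\lambda^{-2a_q}.
\]
This proves~\eqref{eq:unip}. Under~\eqref{eq:chain} every burst is nonempty, so $\beta_j=t_j$.

\emph{Suppose that $F$ has no integer zero.} Then $\Psi$ has none either, so (iii) holds and $q=N$ for every pattern. The largest value of $a_N$ with at most $s$ consecutive losses is $N(s+1)$, which gives (iv).

Choose $\lambda_+>\lambda$ with $\lambda_+^{N}<2$. At time $t_j$, the age $a_N$ is a sum of $N$ gaps, each equal to $1$ or distributed as $\tau_1+1$. By~\eqref{eq:unip} and H\"older's inequality,
\[
\E\|P_{t_j}\|\le c\,\E\lambda_+^{2a_N}\le c\,\E\lambda_+^{2N(\tau_1+1)}<\infty,
\]
because $\lambda_+^{2N}<4$. So (ii) holds.

\emph{Suppose that $F(z)=0$ for an integer vector $z$.} Fix integers $o_1,\ldots,o_{N+1}\le0$ with $o_{l+2}-o_{l+1}=z_l$ for $l\le N-2$. For large $s$, consider the gaps $g_l=s+o_l$, $l\le N+1$. Since $a_{l+2}-2a_{l+1}+a_l=g_{l+2}-g_{l+1}=z_l$, we have $\Psi(a_1,\ldots,a_N)=0$. So (iii) fails.

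For these gaps $a_q=(N+1)s+O(1)$, while $a_q\le(N+1)(s+1)$ for every pattern with at most $s$ consecutive losses. By~\eqref{eq:unip}, the limit in (iv) is $2(N+1)\log\lambda$.

At time $t_j$ with $j\ge N+1$, these gaps occur with probability at least $c^{-1}s^{-N}4^{-s}$, by~\eqref{eq:chain}. Hence
\[
\E\|P_{t_j}\|\ge c^{-1}s^{-\kappa}\big(\lambda^{2(N+1)}/4\big)^s
\]
for all large $s$. The right side is unbounded, so (ii) fails.

Finally, no algorithm decides (i), by the negative solution of Hilbert's tenth problem~\cite{Mat}.
\done

\section{Comparison with Earlier Work}\label{sec:comp}

\subsection{Bounded Losses}
The conditions of~\cite{Xiao,Wu} depend on $\mathbf\Pi$. For the plants of Theorem~\ref{thm:main}, Corollary~\ref{cor:bounded} shows that the filter is stable for every $\mathbf\Pi$ and every finite $s$. This qualitative fact is close to the observability results of~\cite{Jungers}. The new information is the size of the covariance.

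\begin{example}\rm
The running example of~\cite{Wu} is
\[
A=\begin{bmatrix}1.3&0.3\\0&1.2\end{bmatrix},\qquad C=[\,1\ \ 1\,].
\]
The numbers $13/10$ and $6/5$ are multiplicatively independent, and any two arrivals resolve both modes. So Theorem~\ref{thm:main}(b) applies with $\Phi_k=g_1\log1.3+g_2\log1.2$ for every pattern, and $W(s)=1.56^{\,2s+o(s)}$. A single burst of length $s$ accounts only for the factor $1.3^{\,2s}$.
\end{example}

\subsection{Pathwise Bounds}
In our notation, the upper bound of~\cite[Lemma 6]{MoSinopoli} is $c\prod_i|\lambda_i|^{2g_i}$. It assumes large gaps and that modes of equal modulus can be separated by one measurement, which excludes single-output plants with complex eigenvalues. By Theorem~\ref{thm:main}(a) and~\eqref{eq:closed}, this product is correct up to polynomial factors, in both directions and for all gaps, for almost every single-output plant. With several outputs the exponent is different and need not be linear.

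\begin{example}\rm
Let $n=4$ and $m=2$. Suppose that $h_1,h_2,h_3$ are pairwise independent and $h_4$ is parallel to $h_3$. One of the assignments $\{1,2\},\{3\},\{4\}$ and $\{1,3\},\{2,4\}$ is optimal. The best mode to remove is the first, which leaves $\{2,3\},\{4\}$. Thus
\[
\varphi(g)=\ell_1g_1+\min\{\ell_2g_2,\ \ell_3g_2+\ell_4g_3\}.
\]
For almost every spectrum any two packets determine the state, yet the third most recent packet can affect the exponent.
\end{example}

\begin{example}\rm
Algebraicity cannot be dropped from Theorem~\ref{thm:main}(b). Let $A$ be twice the rotation by $\theta$, with $\theta/\pi$ irrational, and let $C=[\,1\ \ 0\,]$. The eigenvalues are multiplicatively independent. Suppose that exactly every $q$th packet arrives. For $x=(0,1)^*$ we have $|CA^{-jq}x|\le j2^{-jq}|\sin q\theta|$. Letting $k\to\infty$ along multiples of $q$ in Lemma~\ref{lem:gram} gives $W(q-1)\ge c/\sin^2q\theta$. For suitable Liouville numbers $\theta/\pi$, it follows that $\limsup_ss^{-1}\log W(s)=\infty$.
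\end{example}

\subsection{Correlated Bursts}
For almost every plant, the conditions of~\cite{ParkSahai,Rohr,Marelli} involve only the fastest mode. Outside their channel assumptions, the slower modes matter too.

\begin{example}\rm
Take a single-output plant covered by Theorem~\ref{thm:main}(a), and let the burst distribution be $\pi_i=(1-p)p^i$.

Independent bursts correspond to independent losses of probability $p$. Then $Z(r)<\infty$ exactly when $p|\lambda_1|^{2r}<1$, which recovers the known critical value $|\lambda_1|^{-2}$.

Now let each burst repeat the previous length with probability $1/2$ and be drawn afresh otherwise. The terms of $Z(r)$ with equal burst lengths give $Z(r)\ge2^{1-n}\sum_{i\ge1}\pi_iM^{2ri}$. For every transition matrix, H\"older's inequality gives $Z(r)\le\sum_i\pi_iM^{2ri}$. So the critical value for this channel is $M^{-2}$, although its loss rate and burst distribution are unchanged. No Markovian channel with this burst distribution is unstable for $p<M^{-2}$.
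\end{example}

\section{Conclusion}
For almost every unstable plant, and for the algebraic plants of Theorem~\ref{thm:main}(b), the logarithm of the Kalman covariance norm is determined to first order by assignments of modes to packets. This gives the exact growth rate of the covariance under bounded losses and a stability condition for every loss process. For general rational plants, the growth rate is uncomputable and peak-covariance stability under unbounded Markovian bursts is undecidable. We have not treated the boundary case $r^*=1$ or eigenvalues on the unit circle, and the constants in Theorem~\ref{thm:main}(b) are not effective.

\begin{thebibliography}{99}
\bibitem{Sinopoli} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan and S.~S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Automat. Control}, vol.~49, 2004.
\bibitem{MoSinopoli} Y.~Mo and B.~Sinopoli, ``Towards finding the critical value for Kalman filtering with intermittent observations,'' arXiv:1005.2442, 2010.
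\bibitem{ParkSahai} S.~Y. Park and A.~Sahai, ``Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling,'' arXiv:1308.6107, 2013.
\bibitem{HuangDey} M.~Huang and S.~Dey, ``Stability of Kalman filtering with Markovian packet losses,'' \emph{Automatica}, vol.~43, 2007.
\bibitem{You} K.~You, M.~Fu and L.~Xie, ``Mean square stability for Kalman filtering with Markovian packet losses,'' \emph{Automatica}, vol.~47, 2011.
\bibitem{Rohr} E.~R. Rohr, D.~Marelli and M.~Fu, ``Kalman filtering with intermittent observations: on the boundedness of the expected error covariance,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014.
\bibitem{Marelli} D.~Marelli, T.~Sui, E.~Rohr and M.~Fu, ``Stability of Kalman filtering with a random measurement equation: application to sensor scheduling with intermittent observations,'' arXiv:1806.08098, 2018.
\bibitem{Xiao} N.~Xiao, L.~Xie and M.~Fu, ``Kalman filtering over unreliable communication networks with bounded Markovian packet dropouts,'' \emph{Int. J. Robust Nonlinear Control}, vol.~19, 2009.
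\bibitem{Wu} J.~Wu, L.~Shi, L.~Xie and K.~H. Johansson, ``An improved stability condition for Kalman filtering with bounded Markovian packet losses,'' arXiv:1501.05469, 2015.
\bibitem{Jungers} R.~M. Jungers, A.~Kundu and W.~P.~M.~H. Heemels, ``Observability and controllability analysis of linear systems subject to data losses,'' arXiv:1609.05840, 2016.
\bibitem{Murota} K.~Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
\bibitem{Nazarov} F.~L. Nazarov, ``Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type,'' \emph{St. Petersburg Math. J.}, vol.~5, 1994.
\bibitem{Evertse} J.-H. Evertse, ``On sums of $S$-units and linear recurrences,'' \emph{Compositio Math.}, vol.~53, 1984.
\bibitem{EG} J.-H. Evertse and K.~Gy\H{o}ry, \emph{Unit Equations in Diophantine Number Theory}. Cambridge University Press, 2015.
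\bibitem{Bell} P.~Bell, V.~Halava, T.~Harju, J.~Karhum\"aki and I.~Potapov, ``Matrix equations and Hilbert's tenth problem,'' \emph{Int. J. Algebra Comput.}, vol.~18, 2008.
\bibitem{Mat} Yu.~V. Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\end{thebibliography}

\end{document}
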